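# Causal Mediation with a Derived Mediator: Minimax Rates and Optimal Scan Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional connectivity studies adjust for head motion by treating a motion trait as a mediator. Like the outcome, this trait has to be derived from a finite scan. We determine, up to constants, the minimax error for natural direct and indirect effects with a derived mediator, for every list of nonrandom scan lengths. Frames are bounded and, given the subject, independent draws from an unknown subject-specific law. The outcome is a known smooth function of frame means. We assume positivity and a density bounded above and below for the $d$-dimensional vector of mediator and confounders. The weights and regressions have known Hölder–Zygmund smoothness $\alpha$ and $\beta$, with $\alpha+\beta>d$. If all $n$ scans have length $T$, root-$n$ estimation is possible exactly when $T\gtrsim n^{1/(\alpha+\beta)}/\log n$. With unequal lengths, it is possible at a bounded average scan length exactly when $\min(\alpha,\beta)>1$ and $\alpha+\beta\ge 2+d/2$. We also give designs under which the estimator is as efficient as if the mediator and outcome were observed without error.

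## 1 Introduction

Many biomedical variables describe a subject but are observed only through repeated measurements. In resting-state functional magnetic resonance imaging, functional connectivity (FC) is computed from a few hundred frames. Qiu et al. (2023) and Du et al. (2025) developed causal inference for such derived outcomes. Wang, Nabi and Risk (2026) added intra-subject processing and treated the subject's motion trait as a mediator, which separates the direct effect of a treatment from its effect through motion.

Their theory takes the mediator as observed. In practice the trait is measured by mean framewise displacement, an average over the same frames that give the outcome. Unbiased noise in an outcome averages out across subjects. Unbiased noise in a mediator does not: it leaves part of the motion pathway inside the estimated direct effect. Substituting a scan average can create a bias of order $1/T$, so that valid inference needs $T\gg\sqrt n$. This raises two questions. How accurately can any method separate the two pathways? How should scan time be divided among subjects?

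Mediator error has been studied in parametric models (Valeri et al., 2014), through proxy identification (Ghassami et al., 2021), and in factor models with many surrogates (Bo et al., 2026; Yadav et al., 2026). Deaner et al. (2025) treat the related problem of latent confounders in large panels. For estimating a distribution of binomial means, Tian et al. (2017) and Vinayak et al. (2019) found the resolutions $T$ and $\sqrt{T\log n}$, both of which reappear below. Unequal replication in such problems is studied by Lee and Kennedy (2026) and in arXiv:2612.50815. Minimax rates are known for doubly robust functionals of exactly observed covariates (Robins et al., 2009), and for a quadratic functional under a known convolution (Butucea, 2007). To our knowledge, neither the minimax rate nor the optimal design has been found for a causal effect with a derived mediator.

We answer both questions in the smoothness model of Section 2, when $\alpha+\beta>d$. Theorem 1 gives the minimax error for every design through one formula. Corollary 1 gives the exact order of the common scan length needed for root-$n$ estimation. Corollary 2 gives the least total number of frames needed for a given accuracy, and shows that equal scan lengths always lose a polynomial factor. The measurement error may depend on treatment, be correlated with the outcome's error, and have a different unknown law in every subject.

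The estimator combines corrected scores (Nakamura, 1990), double cross-fitting (Newey and Robins, 2018) and the telescoping sum of multilevel Monte Carlo (Giles, 2008). The usual lower bound for doubly robust functionals splits the covariate space into cells, which are not observed here. We instead bound the mutual information between the two treatment arms. This adapts a data-processing idea of Raginsky (2016) and Braverman et al. (2016).

Section 2 describes the model. Section 3 constructs the estimator and states the minimax theorem. Section 4 treats design and inference, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Causal Inference with a Derived Mediator

Write $\|\cdot\|_r$ for the $L_r$ norm of a random variable and $\|\cdot\|$ for the operator norm. Let $\mathbb P_n$ denote the average over subjects, and let $\mathbb D=\{1,2,4,\dots\}$. The index $k$ always runs over $\mathbb D$. The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the dimensions and on $C_0,g,\alpha,\beta$ below. They never depend on $n$ or the scan lengths. We fix $C_0$ sufficiently large in terms of the other quantities.

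### 2.1 The Hierarchical Model

Each subject has a treatment $A\in\{0,1\}$, confounders $W\in\mathbb R^q$ with $q\ge0$, and an unobserved state $U$. Subjects are independent draws from one population. Put $\mathcal F=\sigma(A,W,U)$ and $I_a=\mathbb I(A=a)$.

Subject $i$ is scanned for $T_i\ge1$ frames, where $T_1,\dots,T_n$ are nonrandom. Frame $t$ consists of response features $X_t\in[-1,1]^{d_X}$ and motion features $H_t\in[-C_0,C_0]^{d_M}$, with $d_M\geq 1$. We observe $A$, $W$ and the frames.

**Assumption 1** (Frames). Given $\mathcal F$, the pairs $(X_t,H_t)$ are independent and identically distributed. Their conditional law is otherwise unrestricted.

Corollary 3 allows temporal dependence.

**Definition 1** (Latent mediator and outcome). For a known nonconstant function $g$,
$$
M=\mathbb E(H_t\mid\mathcal F),\qquad Y=g(\mu),\qquad \mu=\mathbb E(X_t\mid\mathcal F).
$$

**Example 1** (Functional connectivity). Let $H_t$ be rescaled framewise displacement. Let $X_t$ list two bounded regional signals, a fixed set of bounded nuisance regressors, and all their pairwise products. Consider the Fisher-transformed correlation of the residuals from subject-specific linear nuisance regression. It is a smooth function of $\mu$ on the set where the joint covariance has eigenvalues at least some fixed positive number. It extends from that set to a smooth function $g$ on the cube.

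### 2.2 Assumptions and Identification

Let $S=(M,W)$, $d=d_M+q$ and $\mathcal Q=[-1,1]^d$. For $(a,a')\in\{(0,0),(1,0),(1,1)\}$, define
$$
b(S)=\mathbb E(Y\mid A=a,S),\qquad \xi(W)=\mathbb E\{b(S)\mid A=a',W\},
$$
$$
\omega(W)=\frac1{\mathbb P(A=a'\mid W)},\qquad r(S)=\omega(W)\frac{\mathbb P(A=a'\mid S)}{\mathbb P(A=a\mid S)}.
$$
Our target is $\psi=\psi(a,a')=\mathbb E\,\xi(W)$. It equals $\mathbb E\,Y(a,M(a'))$ under the usual consistency, positivity, conditional randomization and cross-world assumptions for $(A,M,Y)$. The natural direct and indirect effects are
$$
\tau^{\rm NDE}=\psi(1,0)-\psi(0,0),\qquad \tau^{\rm NIE}=\psi(1,1)-\psi(1,0).
$$
If $M$ and $Y$ were observed, the efficient influence function of $\psi$ would be
$$
\phi=I_a\,r\,(Y-b)+I_{a'}\,\omega\,(b-\xi)+\xi-\psi \tag{1}
$$
(Tchetgen Tchetgen and Shpitser, 2012).

Let $\mathcal C^\theta$ be the Hölder–Zygmund space $B^\theta_{\infty,\infty}$, restricted to the relevant cube. It is the ordinary Hölder space when $\theta$ is not an integer, and it contains $C^\theta$ when $\theta$ is an integer.

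**Assumption 2** (Positivity). The vector $S$ lies in $\mathcal Q$ and has a density between $1/C_0$ and $C_0$ there. Also $\mathbb P(A=a\mid S)\ge1/C_0$ for $a=0,1$.

**Assumption 3** (Smoothness). For known $\alpha,\beta>0$ and each of the three pairs $(a,a')$, the functions $r,\omega$ have $\mathcal C^\alpha$ norm at most $C_0$, and $b,\xi$ have $\mathcal C^\beta$ norm at most $C_0$. The function $g$ belongs to $\mathcal C^{\alpha+\beta}$.

The density of $S$ need not be smooth. Let $\mathcal P$ be the set of populations satisfying Assumptions 1–3, and put
$$
s=\alpha+\beta,\qquad \gamma=\min(\alpha,\beta).
$$
Our upper bounds assume $s>d$. This is weaker than the usual product-rate condition for these classes, $\alpha/(2\alpha+d)+\beta/(2\beta+d)>1/2$, which is equivalent to $4\alpha\beta>d^2$.

**Example 2** (Bias from the scan average). Take $q=0$, $Y=M$ and $H_t\in\{-1,1\}$. Let $M$ be uniform among treated subjects and have density $(1+x/2)/2$ among controls. The direct effect is zero. For the average $\bar H$ of $T$ frames, $\mathbb E(Y\mid A=1,\bar H)=T\bar H/(T+2)$, while $\mathbb E(\bar H\mid A=0)=1/6$. Using $\bar H$ as the mediator therefore gives the spurious direct effect $-1/\{3(T+2)\}$.

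## 3 Multiply Robust Estimation

### 3.1 Estimation at One Resolution

Fix the integer $p=\lfloor s\rfloor+1$. Let $\mathcal V_k$ be the polynomials on $\mathbb R^d$ of degree at most $k$ in each coordinate. Define a Sobolev penalty and a norm by
$$
J_k(f,h)=k^{-2p}\langle f,h\rangle_{H^p([-2,2]^d)},\qquad |f|_k^2=\int_{\mathcal Q}f^2+J_k(f,f).
$$
Let $\mathcal W_k$ consist of the pairs $z=(z_1,z_2)\in\mathcal V_k^2$ in which $z_2$ depends only on the confounders. Extend $J_k$ and $|\cdot|_k^2$ to pairs by summation. We identify $\mathcal W_k$ with a Euclidean space through an orthonormal basis.

Polynomials of the latent mediator have exactly unbiased estimators. Given $t$ frames and a polynomial $F$, define $\mathbb UF$ from $F(M,W)$ as follows. Replace each monomial $M_{j_1}\cdots M_{j_l}$ by the average of $H_{t_1j_1}\cdots H_{t_lj_l}$ over distinct frames in $\{\lfloor t/2\rfloor+1,\dots,t\}$. Then $\mathbb E(\mathbb UF\mid\mathcal F)=F(S)$.

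By Jackson's theorem, there is a polynomial $g_k$ of coordinate degree $k$ within $O(k^{-s})$ of a fixed $\mathcal C^s$ extension of $g$ on $[-3,3]^{d_X}$. Let $\hat Y_k$ be the analogous unbiased estimator of $g_k(\mu)$, computed from the first $\lfloor t/2\rfloor$ frames.

For $y,z\in\mathcal W_k$, set
$$
\hat u(z)=z_2(W),\qquad \hat v(y)=I_a\hat Y_k\,\mathbb Uy_1,
$$
$$
\hat B(y,z)=I_a\mathbb U(y_1z_1)+I_{a'}\mathbb U\{y_2(z_2-z_1)\}+J_k(y,z).
$$
The corrected score is
$$
\ell_k(y,z)=\hat u(z)+\hat v(y)-\hat B(y,z).
$$
It is a penalized version of $\phi+\psi$, with $y$ in place of $(r,\omega)$ and $z$ in place of $(b,\xi)$.

Let $\mathcal I$ be a set of $m$ subjects with at least $t$ frames each. Use their first $t$ frames, discard at most two subjects, and form three equal folds.

1. On the first fold, solve the averaged equation $\hat B(\cdot,z)=\hat v$ for $\hat z$.
2. On the second fold, solve the averaged equation $\hat B(y,\cdot)=\hat u$ for $\hat y$.
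3. On the third fold, average $\ell_k(\hat y,\hat z)$.

In steps 1 and 2, use zero if the averaged matrix is singular or its inverse has norm above $2K_0$. Here $K_0$ is a constant bounding $\|(\mathbb E\hat B)^{-1}\|$; see Section A.2. Rotate the folds and average the three results to obtain $\hat\psi_k(\mathcal I,t)$. Write $\mathbb P_{\mathcal I}$ for the average over the retained subjects.

**Proposition 1.** Suppose Assumptions 1–3 hold and $s>d$. There are a constant $C_1$ and numbers $\psi_k$, not depending on $t$, with $|\psi_k-\psi|\lesssim k^{-s}$ and the following property. If
$$
t\ge C_1k,\qquad m\ge m_k:=3\max\{k^{2(s-\gamma)},\,k^{s+d/2}\},
$$
then $\hat\psi_k(\mathcal I,t)=\psi_k+\mathbb P_{\mathcal I}\varphi_{k,t}+R$, where $\mathbb E\varphi_{k,t}=0$ and
$$
\|R\|_2\lesssim\frac{\Lambda_{k,t}\,k^{d/2}}m,\qquad
\|\varphi_{k,t}-\varphi_{k/2,t}\|_2\lesssim\Lambda_{k,t}\,k^{-\gamma},\qquad
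\Lambda_{k,t}=e^{C_1k^2/t}.
$$
Here and below, $\psi_{1/2}$, $\hat\psi_{1/2}$ and $\varphi_{1/2,t}$ are zero.

Higher resolutions need longer scans. But adjacent resolutions have nearly the same influence function, so their difference can be estimated from few subjects.

### 3.2 Combining Scan Lengths

Let $n(t)=\#\{i:T_i\ge t\}$. Choose an integer $t_k\ge C_1k$ that maximizes $n(t)\Lambda_{k,t}^{-4}$, and call the maximum $N_k^*$. Put $\mathcal I_k=\{i:T_i\ge t_k\}$. Call $k$ *active* if $N_k^*\ge m_k$. The estimator is
$$
\hat\psi=\sum_{k\ \rm active}\left\{\hat\psi_k(\mathcal I_k,t_k)-\hat\psi_{k/2}(\mathcal I_k,t_k)\right\}. \tag{2}
$$

Define the effective number of subjects at resolution $k$, and the squared error at that resolution, by
$$
N_k=\sum_{i=1}^n e^{-k^2/T_i}\,\mathbb I(T_i\ge k),\qquad
\rho_k^2=\min\left\{k^{-2s},\ \frac{k^{-2\gamma}}{N_k}+\frac{k^d}{N_k^2}\right\},
$$
with $1/0=\infty$. For $\tau$ equal to $\tau^{\rm NDE}$ or $\tau^{\rm NIE}$, let
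$$
\mathcal R(T_1,\dots,T_n)=\inf_{\hat\tau}\sup_{\mathcal P}\|\hat\tau-\tau\|_2.
$$
The infimum is over all estimators based on the observed data.

**Theorem 1** (Minimax rate). Under Assumptions 1–3 with $s>d$, for every $n\ge1$ and all $T_1,\dots,T_n\ge1$,
$$
\mathcal R(T_1,\dots,T_n)^2\asymp\sum_{k\in\mathbb D}\rho_k^2.
$$
Contrasts of the estimator (2) attain this rate. The lower bound holds for all $\alpha,\beta>0$.

Resolution $k$ contributes at most order $k^{-s}$ to the effect. Estimating that contribution has a first-order variance $k^{-2\gamma}/N_k$ and a second-order variance $k^d/N_k^2$. At each resolution, the best procedure pays the smaller of the costs of estimating it and ignoring it.

## 4 Scan Design and Inference

Throughout this section, Assumptions 1–3 hold and $s>d$, except that Corollary 3 relaxes Assumption 1.

**Corollary 1** (Equal scan lengths). If every $T_i=T$, then
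$$
\mathcal R\asymp n^{-1/2}+\big[T\min\{T,\log(en)\}\big]^{-s/2}.
$$
Hence $\mathcal R=O(n^{-1/2})$ if and only if $T\gtrsim n^{1/s}/\log(en)$.

For $s>2$, this length is polynomially smaller than the one required in Example 2. For $s<2$, scans of length $\sqrt n$ are too short for every method.

**Corollary 2** (Optimal use of scan time). Let $\mathcal T(\varepsilon)$ be the least value of $\sum_iT_i$ among designs with $\mathcal R\le\varepsilon$. As $\varepsilon\to0$,
$$
\mathcal T(\varepsilon)\asymp\varepsilon^{-1-(2+d/2)/s}+
\begin{cases}
\varepsilon^{-2},&\gamma>1,\\
\varepsilon^{-2}\log^2(1/\varepsilon),&\gamma=1,\\
\varepsilon^{-2-2(1-\gamma)/s},&\gamma<1.
\end{cases}
$$
Among designs with equal lengths, the least total is of order $\varepsilon^{-2-2/s}/\log(1/\varepsilon)$. A sequence of designs with $n\to\infty$, bounded average length and $\mathcal R=O(n^{-1/2})$ exists if and only if $\gamma>1$ and $s\ge2+d/2$.

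For example, take $d=1$ and $\alpha=\beta=3/2$. Equal scans need order $\varepsilon^{-8/3}/\log(1/\varepsilon)$ frames. Unequal scans need order $\varepsilon^{-2}$, the same as if one frame revealed $M$ and $Y$ exactly.

**Theorem 2** (Efficient inference). Consider designs with $n\to\infty$ and $T_{\min}=\min_iT_i\to\infty$. Suppose that
$$
n\sum_{k>k_n}\rho_k^2\to0\quad\text{for every sequence }k_n\to\infty. \tag{3}
$$
Then a version of (2) satisfies
$$
\sup_{\mathcal P}\sqrt n\,\|\hat\psi-\psi-\mathbb P_n\phi\|_2\to0,
$$
with $\phi$ as in (1), and $\operatorname{Var}(\phi)$ can be estimated consistently. Condition (3) holds in each of these cases:

(i) Every $T_i=T$ and $T\log n/n^{1/s}\to\infty$.

(ii) $T_i\ge(n/i)^\theta$ for all $i$, for a fixed $\theta>\max\{1/\gamma,\,4/(2s-d)\}$.

The conclusion extends to any bounded $\mathcal F$-measurable outcome $Y$ whose regressions satisfy Assumption 3. This requires a bounded derived outcome $\hat Y$, computed from the first $\lfloor T_{\min}/2\rfloor$ frames, such that uniformly $\|\hat Y-Y\|_2\to0$ and $\|\mathbb E(\hat Y\mid\mathcal F)-Y\|_2\le\delta_n$ for a known $\delta_n=o(n^{-1/2})$.

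Wald intervals for the natural effects follow when their limiting variances are positive. If $\gamma>1$ and $s>2+d/2$, case (ii) allows $\theta<1$. The average scan length may then diverge arbitrarily slowly without any loss of efficiency. The last part of the theorem covers outcomes obtained by flexible intra-subject processing, whenever they meet the stated accuracy conditions.

**Corollary 3** (Temporal dependence). Suppose the frames are strictly stationary given $\mathcal F$.

(i) If they are $l$-dependent for a fixed $l$, the rate in Theorem 1 is unchanged, with constants that also depend on $l$.

(ii) If their conditional absolute regularity coefficient at lag $j$ is at most $C_0e^{-j/C_0}$, the upper bound holds with $T_i$ replaced by $\lceil T_i/l\rceil$, where $l=\lceil2C_0\log(2\sum_iT_i)\rceil$.

## 5 Discussion

In the model studied here, a derived mediator makes the whole distribution of scan lengths matter. Short scans estimate the coarse part of the motion pathway, and a few long scans correct the remainder. Subjects for the long scans should be chosen at random. Lengths that depend on the subject's motion, as they do after scrubbing, are not covered.

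Several restrictions remain. The dimensions are fixed, outcomes are treated one at a time, and the estimator uses the smoothness indices and model constants. We have not matched the lower bound when $\alpha+\beta\le d$. Under geometric mixing, the upper bound loses a logarithmic factor in the scan lengths. The constants have not been optimized, and we have not studied finite-sample performance.

# Supplement

## A Derivations and Proofs

We use two standard facts about $\mathcal C^\theta$ for $0<\theta<p$ (DeVore and Lorentz, 1993; Triebel, 2006).

- **(F1)** A function of bounded $\mathcal C^\theta$ norm has an extension that is within $O(k^{-\theta})$ of an element of $\mathcal V_k$ on $[-3,3]^d$, for every $k$.
- **(F2)** If $\sup_{\mathcal Q}|\partial^\nu F_k|\le k^{|\nu|-\theta}$ for $|\nu|\le p$, then $\sum_kF_k$ has bounded $\mathcal C^\theta$ norm.

In Sections A.1 and A.2, $\Lambda$ denotes a factor $C\exp(Ck^2/t)$ whose constant may change from line to line. We choose $C_1$ larger than all these constants. We also take it large enough that, when $t\ge C_1k$, every U-statistic has order at most half the number of frames it uses.

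### A.1 Polynomial inequalities

For a polynomial $f$, a large constant $C_2$ and $x\in\mathcal Q$, put
$$
f^*(x)^2=\sum_\nu(C_2k)^{-2|\nu|}|\partial^\nu f(x)|^2.
$$
For pairs, add the squares. Both $f^*$ and $|f|_k$ are nonincreasing in $k$.

**Lemma A1.** (i) For $f\in\mathcal V_k$, we have $\|f^*(S)\|_2\lesssim|f|_k$. Any orthonormal basis $(e_j)$ of $\mathcal V_k$ satisfies $\sup_x\sum_je_j^*(x)^2\lesssim k^d$. Consequently $\sup f^*\lesssim k^{d/2}|f|_k$, and a random $f\in\mathcal V_k$ satisfies $\sup_x\mathbb Ef^*(x)^2\lesssim k^d\|\mathbb Eff^\top\|$.

(ii) Let $f$ have bounded $\mathcal C^\theta$ norm, with $\theta<p$. Its approximants $\tilde f_k$ from (F1) satisfy $\sup\tilde f_k^*\lesssim1$ and, with $\tilde f_{1/2}=0$,
$$
J_k(\tilde f_k,\tilde f_k)^{1/2}+|\tilde f_k-\tilde f_{k/2}|_k+\sup(\tilde f_k-\tilde f_{k/2})^*\lesssim k^{-\theta}.
$$

**Proof.** For $f\in\mathcal V_k$ and every $\nu$,
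$$
\begin{aligned}
\|\partial^\nu f\|_{L_2(\mathcal Q)}&\le(Ck)^{|\nu|}\|f\|_{L_2([-2,2]^d)},\\
\|\partial^\nu f\|_{L_\infty([-2,2]^d)}&\le(Ck)^{|\nu|}\|f\|_{L_\infty([-3,3]^d)}.
\end{aligned}\tag{4}
$$
It suffices to check one variable and derivatives of order $1\le j\le k$. Orthogonality of associated Legendre functions gives $\int_{-1}^1(1-x^2)^j|f^{(j)}|^2\le(2k)^{2j}\int_{-1}^1f^2$. Rescaling yields the first inequality. For the second, Bernstein's ellipse bound gives $|f(z)|\le e^{Ck\varrho}\|f\|_{L_\infty[-3,3]}$ for complex $z$ within $\varrho\le1/2$ of $[-2,2]$. Apply Cauchy's estimate with $\varrho=j/(2k)$.

For (i), we have $\|\partial^\nu f\|_{L_2(\mathcal Q)}\lesssim(Ck)^{|\nu|}|f|_k$. For $|\nu|\le p$ this is Sobolev interpolation. For $|\nu|>p$, apply (4) to a derivative of order $p$. Sobolev's inequality on a subcube of side $1/k$ then gives
$$
|\partial^\nu f(x)|\lesssim k^{d/2}(Ck)^{|\nu|}|f|_k.
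$$
The squared norm of the functional $f\mapsto\partial^\nu f(x)$ equals $\sum_j|\partial^\nu e_j(x)|^2$. Take $C_2\ge2C$ and sum over $\nu$.

For (ii), (4) gives $|\partial^\nu(\tilde f_k-\tilde f_{k/2})|\lesssim(Ck)^{|\nu|}k^{-\theta}$ on $[-2,2]^d$. This proves the bounds on the difference. Summing over the resolutions up to $k$ gives $\sup\tilde f_k^*\lesssim1$ and $\|\tilde f_k\|_{H^p}\lesssim k^{p-\theta}$. ∎

**Lemma A2.** Let $f,h\in\mathcal V_k$ and $t\ge C_1k$. Conditionally on $\mathcal F$,
$$
\|\mathbb U(fh)\|_6\le\Lambda f^*(S)h^*(S),\qquad
\|\mathbb U(fh)-f(S)h(S)\|_6\le\frac{\Lambda k}{\sqrt t}f^*(S)h^*(S).
$$

**Proof.** Let $F=fh$ and $\epsilon_i=H_i-M$, and let $t'=\lceil t/2\rceil$ be the number of frames used. Expanding each monomial gives
$$
\mathbb UF=\sum_{j\ge0}\frac1{j!}\binom{t'}j^{-1}\sum_{i_1<\dots<i_j}D^jF(S)[\epsilon_{i_1},\dots,\epsilon_{i_j}],
$$
where $D$ differentiates in the mediator. By Leibniz's rule, each summand of the inner sum is at most $(Ck)^jf^*h^*$ in absolute value.

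Martingale differences satisfy $\|\sum d_i\|_6^2\le5\sum\|d_i\|_6^2$ (Rio, 2009). Apply this to the largest index, condition on that frame, and repeat. The inner sum then has $L_6$ norm at most $5^{j/2}\binom{t'}j^{1/2}(Ck)^jf^*h^*$.

Only $j\le t'/2$ occurs, so $\binom{t'}j\ge(t'/2)^j/j!$. The $j$th term thus has norm at most $f^*h^*x^j/\sqrt{j!}$, with $x=Ck/\sqrt t$. Cauchy–Schwarz gives $\sum_{j\ge0}x^j/\sqrt{j!}\le\sqrt2e^{x^2}$. Omitting $j=0$ gains a factor $x$. ∎

The same proofs apply to $g_k$. Conditionally on $\mathcal F$,
$$
\|\hat Y_k\|_6\le\Lambda,\qquad \|\hat Y_k-\hat Y_{k/2}\|_6\le\Lambda k^{-s},\qquad \|\hat Y_k-g_k(\mu)\|_6\le\Lambda k/\sqrt t. \tag{5}
$$
The two halves of the scan are conditionally independent. Hence, again conditionally on $\mathcal F$,
$$
|\hat u(z)|\le z^*(S),\qquad \|\hat v(y)\|_6\le\Lambda y^*(S),\qquad \|(\hat B-J_k)(y,z)\|_6\le\Lambda y^*(S)z^*(S). \tag{6}
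$$

### A.2 Estimation at one resolution

**Proof of Proposition 1.**

*Step 1: the bias.* Define
$$
u(z)=\mathbb Ez_2,\qquad v(y)=\mathbb E(I_aYy_1),\qquad B(y,z)=\mathbb E\{I_ay_1z_1+I_{a'}y_2(z_2-z_1)\}.
$$
Put $y^0=(r,\omega)$ and $z^0=(b,\xi)$. Iterated expectation gives $B(\cdot,z^0)=v$, $B(y^0,\cdot)=u$ and $u(z^0)=\psi$. Therefore
$$
u(z)+v(y)-B(y,z)=\psi-B(y-y^0,z-z^0). \tag{7}
$$

Let $B_k=\mathbb E\hat B=B+J_k$ and $v_k=\mathbb E\hat v$. Then $|v_k(y)-v(y)|\lesssim k^{-s}|y|_k$. The matrix $B_k$ is bounded and block triangular. By Assumption 2, its diagonal blocks are positive definite with eigenvalues at least $c$. Thus $\|B_k^{-1}\|\le K_0$ for a constant $K_0$.

Define $z_k,y_k\in\mathcal W_k$ by $B_k(\cdot,z_k)=v_k$ and $B_k(y_k,\cdot)=u$, and put $\psi_k=u(z_k)$. None of these depends on $t$, and
$$
\mathbb E\ell_k(y,z)=\psi_k-B_k(y-y_k,z-z_k). \tag{8}
$$

Let $\tilde y_k,\tilde z_k\in\mathcal W_k$ be the approximants of $y^0,z^0$ in Lemma A1(ii). For $y\in\mathcal W_k$,
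$$
B_k(y,z_k-\tilde z_k)=(v_k-v)(y)+B(y,z^0-\tilde z_k)-J_k(y,\tilde z_k)=O(k^{-\beta}|y|_k).
$$
So $|z_k-\tilde z_k|_k\lesssim k^{-\beta}$. In the same way, $|y_k-\tilde y_k|_k\lesssim k^{-\alpha}$.

Evaluate (7) and (8) at $(\tilde y_k,\tilde z_k)$. Their left sides differ by $(v_k-v)(\tilde y_k)-J_k(\tilde y_k,\tilde z_k)=O(k^{-s})$. Both product terms on the right are $O(k^{-s})$. Hence $|\psi_k-\psi|\lesssim k^{-s}$.

*Step 2: the influence functions.* Put $\Gamma_\theta=1+k^{d/2-\theta}$. Step 1 and Lemma A1 give $|y_k|_k+|z_k|_k\lesssim1$ and
$$
\sup y_k^*\lesssim\Gamma_\alpha,\qquad \sup z_k^*\lesssim\Gamma_\beta,\qquad |y_k-y_{k/2}|_k\lesssim k^{-\alpha},\qquad |z_k-z_{k/2}|_k\lesssim k^{-\beta}.
$$
Since $s-\gamma>d/2$, one of $\Gamma_\alpha,\Gamma_\beta$ is at most 2. The other is $\Gamma_\gamma$.

Let $\varphi_{k,t}=\ell_k(y_k,z_k)-\psi_k$, which has mean zero by (8). The penalty is nonrandom and does not affect variances. Change one factor at a time and use (5) and (6) to obtain
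$$
\|\varphi_{k,t}-\varphi_{k/2,t}\|_2\le\Lambda(k^{-\alpha}\Gamma_\beta+k^{-\beta}\Gamma_\alpha+k^{-s})\le\Lambda k^{-\gamma}.
$$
For $k=1$ the bound follows directly from (6).

*Step 3: the fitted functions.* Put $\eta=\log(2k)(k^d/m)^{1/2}$. The condition $m\ge m_k$ gives
$$
\Gamma_\gamma^2k^d/m\lesssim k^{d/2-s}+k^{2d-2s},\qquad k^{3d}/m^2\le k^{2d-2s}.
$$
The exponents are negative, so they absorb powers of $\log(2k)$. Thus
$$
k^d\le m^{2/3},\quad \eta\lesssim1,\quad \Gamma_\gamma^2\eta^4\lesssim\frac{k^d}m,\quad \eta^6\lesssim\frac1m,\quad \eta^8\lesssim\frac{k^d}{m^2}. \tag{9}
$$

Let $\Xi=\hat B-B_k$, and let $\Delta$ be its average over a fold. Sum (6) over an orthonormal basis and use Lemma A1(i). This gives
$$
\|\mathbb E\Xi^\top\Xi\|+\|\mathbb E\Xi\Xi^\top\|\le\Lambda k^d,\qquad (\mathbb E\|\Xi\|_F^6)^{1/6}\le\Lambda k^d.
$$
We use the matrix moment inequality of Chen et al. (2012, Theorem A.1), after symmetrization and dilation. For $N$ independent copies of a centered $D\times D$ matrix $\Xi$, it implies
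$$
\Big(\mathbb E\Big\|\sum_i\Xi_i\Big\|^6\Big)^{1/6}\le C\log(2D)\Big[\big\{N(\|\mathbb E\Xi^\top\Xi\|+\|\mathbb E\Xi\Xi^\top\|)\big\}^{1/2}+(N\,\mathbb E\|\Xi\|^6)^{1/6}\Big].
$$
Since $k^d\le m^{2/3}$, we get $(\mathbb E\|\Delta\|^6)^{1/6}\le\Lambda\eta$.

Define the centered vectors $\zeta_z=\hat v-\hat B(\cdot,z_k)$ and $\zeta_y=\hat u-\hat B(y_k,\cdot)$. By (6), $\operatorname{Var}\zeta_z(y)\le\Lambda\,\mathbb E\{y^{*2}(1+z_k^{*2})\}$, and similarly for $\zeta_y$. Hence
$$
\|\operatorname{Cov}\zeta_z\|\le\Lambda\Gamma_\beta^2,\qquad \|\operatorname{Cov}\zeta_y\|\le\Lambda\Gamma_\alpha^2,\qquad \mathbb E|\zeta_z|_k^2+\mathbb E|\zeta_y|_k^2\le\Lambda k^d. \tag{10}
$$

Write bars for fold averages, so that $\bar\zeta_z=(\bar v-v_k)-\Delta z_k$. By (6), $|\hat v|_k$ has $L_4$ norm at most $\Lambda k^{d/2}$. Expanding the fourth moment of the average gives $\mathbb E|\bar v-v_k|_k^4\le\Lambda k^{2d}/m^2$. Therefore $\mathbb E|\bar\zeta_z|_k^4\le\Lambda\eta^4$.

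Decompose $\delta_z=\hat z-z_k$ as $\delta_z'+\delta_z''$, where $\delta_z'=B_k^{-1}\bar\zeta_z$. When the averaged equation is solved, $\delta_z''=\{(B_k+\Delta)^{-1}-B_k^{-1}\}\bar\zeta_z$. When $\hat z$ is set to zero, $\|\Delta\|>1/(2K_0)$ and $\delta_z''=-z_k-\delta_z'$. In both cases,
$$
|\delta_z''|_k\lesssim\|\Delta\|^2+\|\Delta\|\,|\bar\zeta_z|_k.
$$
The same argument applies to $\delta_y=\hat y-y_k$, with $B_k^\top$ in place of $B_k$. Thus
$$
\mathbb E|\delta_z''|_k^2+\mathbb E|\delta_y''|_k^2\le\Lambda\eta^4. \tag{11}
$$

*Step 4: the remainder.* For a subject in the third fold,
$$
\ell_k(\hat y,\hat z)-\ell_k(y_k,z_k)=\zeta_y(\delta_z)+\zeta_z(\delta_y)-\Xi(\delta_y,\delta_z)-B_k(\delta_y,\delta_z). \tag{12}
$$
This subject, $\delta_y$ and $\delta_z$ are mutually independent. Independent vectors satisfy $\mathbb E(V_1^\top V_2)^2\le\|\mathbb EV_1V_1^\top\|\,\mathbb E|V_2|^2$. When both vectors are linear in the $\zeta$'s, we apply the operator norm to the one whose $\Gamma$ is at most 2. By (9)–(11),
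$$
\mathbb EB_k(\delta_y,\delta_z)^2\le\Lambda\left(\frac{k^d}{m^2}+\frac{\Gamma_\gamma^2\eta^4}m+\eta^8\right)\le\frac{\Lambda k^d}{m^2},
$$
$$
\mathbb E\zeta_y(\delta_z)^2+\mathbb E\zeta_z(\delta_y)^2\le\Lambda\left(\frac{k^d}m+\Gamma_\gamma^2\eta^4\right)\le\frac{\Lambda k^d}m.
$$

For the remaining term, suppose $\Gamma_\beta\le2$; the other case is symmetric. Lemma A1(i) gives $\sup_x\mathbb E\delta_z^*(x)^2\le\Lambda k^d(m^{-1}+\eta^4)$. Also $\mathbb E|\delta_y|_k^2\le\Lambda\eta^2$. By (6) and (9),
$$
\mathbb E\,\Xi(\delta_y,\delta_z)^2\le\Lambda k^d(m^{-1}+\eta^4)\eta^2\le\frac{\Lambda k^d}m.
$$
Given the first two folds, the first three terms on the right of (12) are centered and independent across subjects. Averaging divides their second moments by the fold size. Averaging over the three rotations then gives $\|R\|_2^2\le\Lambda k^d/m^2$. ∎

### A.3 The upper bound in Theorem 1

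Let $\hat D_k$ be the summand in (2). We prove that, for every $k_0\in\mathbb D\cup\{1/2\}$,
$$
\mathbb E\Big(\psi_{k_0}+\sum_{k>k_0,\ k\ \rm active}\hat D_k-\psi\Big)^2\lesssim\sum_{k>k_0}\rho_k^2. \tag{13}
$$
The upper bound is the case $k_0=1/2$.

Define $\tilde\rho_k$ like $\rho_k$, with $N_k^*$ in place of $N_k$. Since $N_k^*$ is nonincreasing, the active resolutions form a finite initial segment of $\mathbb D$. For active $k$, the minimum defining $\tilde\rho_k^2$ is its second entry. For inactive $k$, we have $\tilde\rho_k^2\ge k^{-2s}/9$.

Let $K$ be the largest active resolution above $k_0$, or $k_0$ if there is none. By Proposition 1, the error in (13) is
$$
\psi_K-\psi+\sum_{k_0<k\le K}(G_k+R_k),\qquad G_k=\mathbb P_{\mathcal I_k}(\varphi_{k,t_k}-\varphi_{k/2,t_k}),
$$
where $\|R_k\|_2\lesssim k^{d/2}/N_k^*$. The resolution $2K$ is inactive, so $|\psi_K-\psi|\lesssim\tilde\rho_{2K}$. If the sum is nonempty, $\|\sum R_k\|_2\lesssim K^{d/2}/N_K^*\le\tilde\rho_K$.

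The averages $G_k$ may share subjects. Write $\Lambda_k=\Lambda_{k,t_k}$, $n_k=n(t_k)$ and $w_k=k^{-2\gamma}/N_k^*=k^{-2\gamma}\Lambda_k^4/n_k$. For $k\le k'$,
$$
|\operatorname{Cov}(G_k,G_{k'})|\lesssim\frac{\Lambda_k\Lambda_{k'}(kk')^{-\gamma}}{\max(n_k,n_{k'})}.
$$
Put $\varrho=(k/k')^{\gamma/2}$. If $\Lambda_{k'}\le1/\varrho$, the right side is at most $\varrho w_k$. Otherwise it is at most $(w_kw_{k'})^{1/2}/\Lambda_{k'}\le\varrho(w_kw_{k'})^{1/2}$. Summing geometric series gives $\operatorname{Var}(\sum G_k)\lesssim\sum w_k$. This proves (13) with $\tilde\rho_k$ in place of $\rho_k$.

Finally, fix $\kappa\in\mathbb D$ with $\kappa\ge C_1$ and $\kappa^2\ge8C_1$. Group the subjects with $T_i\ge\kappa k$ by the value of $j=\lfloor4C_1k^2/T_i\rfloor$. Taking $t$ to be the shortest scan in group $j$ shows that the group has at most $e^{j+1}N_k^*$ members. Each member contributes at most $e^{-2j}$ to $N_{\kappa k}$. Thus $N_{\kappa k}\le5N_k^*$, and so $\tilde\rho_k\lesssim\rho_{\kappa k}$. ∎

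### A.4 The lower bound in Theorem 1

In this section, $\langle\cdot,\cdot\rangle$ and the $L_2$ norms of functions on $\mathcal Q$ refer to the uniform distribution.

*Step 1: a submodel.* Let $f$ and $h$ be bounded by $1/2$ and integrate to zero in the first coordinate. Let $A$ be a fair coin.

- Among controls, $S$ has density $1+f$ relative to the uniform distribution, and $V=1$.
- Among treated subjects, $S$ is uniform, and $V\in\{-1,1\}$ has conditional mean $h(S)$.

Given $(A,S,V)$, draw the frames $X_t$ from one of two fixed laws according to $V$. Choose these laws so that $Y=\bar g+c_gV$ with $c_g>0$, which is possible because $g$ is nonconstant. Independently draw $H_{t1}\in\{-1,1\}$ with mean $M_1$, and set $H_{tj}=M_j$ for $j>1$. We reveal $V$ to the statistician, which makes the $X_t$ redundant.

For $(a,a')=(1,0)$, we have $\omega=2$, $r=2(1+f)$ and $b=\bar g+c_gh$. The function $\xi-\bar g$ is $c_g$ times the average of $fh$ over the mediator coordinates. For the other two pairs, each nuisance function is constant or equals this $b$. Thus
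$$
\tau^{\rm NDE}=-c_g+c_g\langle f,h\rangle,\qquad \tau^{\rm NIE}=-c_g\langle f,h\rangle.
$$

Let $O_i$ collect $W_i$ and the motion frames of subject $i$. Define $\mathcal K_if=\mathbb E\{f(S)\mid O_i\}$ under uniform $S$. Relative to the model $f=h=0$, a control has likelihood $1+\mathcal K_if$, and a treated subject has likelihood $1+V_i\mathcal K_ih$.

Let $L_j$ be the orthonormal Legendre polynomials. In the first coordinate, $\mathcal K_i^*\mathcal K_i$ is the Bernstein–Durrmeyer operator. Its eigenfunctions are the $L_j$ (Derriennic, 1981). The eigenvalue is zero for $j>T_i$, and for $j\le T_i$ it is
$$
\prod_{l=1}^j\frac{T_i+1-l}{T_i+1+l}\le\exp\left\{-\frac{j(j+1)}{T_i+1}\right\}\le e^{-j^2/T_i}.
$$
So if $f$ contains only Legendre degrees at least $k$ in its first coordinate,
$$
\|\mathcal K_if\|_2^2\le\lambda_{ik}\|f\|_2^2,\qquad \lambda_{ik}=e^{-k^2/T_i}\mathbb I(T_i\ge k),\qquad \sum_i\lambda_{ik}=N_k. \tag{14}
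$$

*Step 2: perturbations.* Put $\chi_k(x)=(1-x^2)^{p+1}L_{8(p+1)k}(x)$. The three-term recurrence gives $\langle1-x^2,L_j^2\rangle\ge1/3$. By Jensen's inequality,
$$
3^{-2p-2}\le\|\chi_k\|_2^2\le1.
$$

Let $\Phi(\vartheta)=\sin^2(k\vartheta/2)/\{k^2\sin^2(\vartheta/2)\}$ be the normalized Fejér kernel. For $0\le j<k$, define
$$
q_j(\cos\vartheta)=\tfrac12\{\Phi(\vartheta-2\pi j/k)+\Phi(\vartheta+2\pi j/k)\}.
$$
These are nonnegative polynomials of degree less than $k$. They satisfy $\sum_jq_j=1$, $\max_jq_j\ge2/\pi^2$ and $\int_{-1}^1q_j\le\pi/k$. For a vector $\sigma$ indexed by $\{0,\dots,k-1\}^d$, set
$$
F_\sigma(x)=\chi_k(x_1)\prod_{l=2}^d(1-x_l^2)^p\ \sum_{\mathbf j}\sigma_{\mathbf j}\prod_{l=1}^dq_{j_l}(x_l).
$$
We need three properties.

(a) In the first coordinate, $\chi_k$ and $F_\sigma$ contain only Legendre degrees in $[6(p+1)k,10(p+1)k]$. Indeed, the Legendre polynomial is multiplied by a polynomial of degree at most $2(p+1)k$. These bands are disjoint for distinct $k\in\mathbb D$.

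(b) If every $|\sigma_{\mathbf j}|\le1$, then all derivatives of $\chi_k$ and $F_\sigma$ of order $j\le p$ are $O(k^j)$. To see this, use $(1-x^2)^{1/4}|L_i(x)|\le2$ (Szegő, 1975, Theorem 7.3.3). It shows that $F_\sigma$ is $\prod_l(1-x_l^2)^p$ times a bounded polynomial $P$ of coordinate degree $O(k)$. Bernstein's inequality gives $|\partial^\nu P|\lesssim k^{|\nu|}\prod_l(1-x_l^2)^{-\nu_l/2}$ for $|\nu|\le p$. Now apply Leibniz's rule. The same argument covers $\chi_k$.

(c) We have $\|F_\sigma\|_2^2=\sigma^\top G\sigma$, where $\|G\|\lesssim k^{-d}$ and $\operatorname{tr}G\asymp1$. The norm bound follows from Jensen's inequality for the weights $\prod_lq_{j_l}$, and it implies $\operatorname{tr}G\lesssim1$. The lower bound on the trace follows from $\sum_jq_j^2\ge4/\pi^4$.

*Step 3: the first-order terms.* Put $\theta_k=\min\{k^{-2s},k^{-2\gamma}/N_k\}$ and $\Theta=\sum_k\theta_k$. For a small constant $c_1$, let
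$$
f^{(1)}=c_1\sum_kk^{-\gamma}\chi_k(x_1),\qquad f^{(2)}=c_1\Theta^{-1/2}\sum_k\theta_kk^\gamma\chi_k(x_1).
$$
The coefficients of $f^{(2)}$ are at most $c_1k^{-(s-\gamma)}$. By (b) and (F2), the two functions have norms $O(c_1)$ in $\mathcal C^\gamma$ and $\mathcal C^{s-\gamma}$, respectively.

If $\alpha\le\beta$, compare the two models $(f,h)=(f^{(1)},\pm f^{(2)})$. Otherwise compare $(f,h)=(\pm f^{(2)},f^{(1)})$. The function $\xi$ is constant, and both models belong to $\mathcal P$. By (a) and (14), their Kullback–Leibler divergence is at most
$$
8\sum_i\|\mathcal K_if^{(2)}\|_2^2\le8c_1^2\Theta^{-1}\sum_k\theta_k^2k^{2\gamma}N_k\le8c_1^2.
$$
Also $\langle f^{(1)},f^{(2)}\rangle=c_1^2\Theta^{-1/2}\sum_k\theta_k\|\chi_k\|_2^2\gtrsim\Theta^{1/2}$. Le Cam's two-point bound gives $\mathcal R^2\gtrsim\Theta$.

*Step 4: the second-order terms.* We show that, for each $k$,
$$
\mathcal R\gtrsim\min\{k^{-s},k^{d/2}/N_k\}. \tag{15}
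$$
For $k$ below any fixed constant, this follows from Step 3. We may therefore assume that $k$ is large.

Give $\sigma$ independent standard normal coordinates conditioned to lie in $[-1,1]$. Set
$$
f=c_1k^{-\alpha}F_\sigma,\qquad h=\pm\delta F_\sigma,\qquad \delta=c_1\min\{k^{-\beta},k^{\alpha+d/2}/N_k\}.
$$
By (b) and (F2), these models belong to $\mathcal P$. In particular, the derivatives of $\xi-\bar g$ of order $j\le p$ are $O(k^{j-s})$.

By (c), $\|F_\sigma\|_2^2$ has mean at least $c$ and variance $O(\operatorname{tr}G^2)=O(k^{-d})$. With prior probability at least $9/10$, therefore, $\langle f,h\rangle$ has the chosen sign and magnitude at least a constant times the right side of (15).

Let $P_+$ and $P_-$ be the two mixture laws. Condition on the treatment assignments, whose law does not depend on the parameters. Write $Z_0$ for all control data, $Z_i$ for the data of treated subject $i$, and $Z_{<i}$ for the data of the earlier treated subjects.

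The prior is symmetric. Hence each arm has the same marginal law under $P_+$ and $P_-$. The divergence of either mixture from the product of these two marginals is the mutual information between the arms. By the chain rule, this equals
$$
\sum_{i\ \rm treated}I(Z_0;Z_i\mid Z_{<i}).
$$

Let $\bar\sigma$ and $\bar\sigma'$ be the posterior means given $Z_{<i}$ and given $(Z_0,Z_{<i})$. The likelihood is affine in $\sigma$. The two predictive densities of $Z_i$ are therefore $1\pm\delta V_i\mathcal K_iF_{\bar\sigma}$ and $1\pm\delta V_i\mathcal K_iF_{\bar\sigma'}$, and both are at least $1/2$. Bounding their Kullback–Leibler divergence by their chi-square divergence, (14) and (c) give
$$
I(Z_0;Z_i\mid Z_{<i})\le C\delta^2\lambda_{ik}k^{-d}\,\mathbb E|\bar\sigma'-\bar\sigma|^2. \tag{16}
$$

A positive affine function is log-concave. So the posterior $\Pi$ given $Z_{<i}$ has density $e^{-|\sigma|^2/2}$ times a log-concave function, and so does every exponential tilt of it. Each such law has covariance at most the identity (Brascamp and Lieb, 1976). It follows that $\log\mathbb E_\Pi e^{w^\top(\sigma-\bar\sigma)}\le|w|^2/2$ for every $w$.

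Let $\Pi'$ be the posterior given $(Z_0,Z_{<i})$. The variational formula for relative entropy, with $w=\bar\sigma'-\bar\sigma$, gives $|\bar\sigma'-\bar\sigma|^2\le2\,\mathrm{KL}(\Pi'\|\Pi)$. Consequently
$$
\mathbb E|\bar\sigma'-\bar\sigma|^2\le2I(\sigma;Z_0\mid Z_{<i})\le2I(\sigma;Z_0)\le2\,\mathbb E\sum_{j=1}^n\|\mathcal K_jf\|_2^2\le Cc_1^2k^{-2\alpha}N_k.
$$
The second inequality holds because the arms are independent given $\sigma$. The third compares the control data with the model $f=0$.

Summing (16), the mutual information is at most $Cc_1^2\delta^2k^{-2\alpha-d}N_k^2\le Cc_1^4$. For small $c_1$, Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/4$. Every estimator then gets the sign wrong with average probability at least $3/8$. Removing the exceptional prior event of probability $1/10$ proves (15).

*Step 5: summation.* The sequence $k^{-2s}$ decreases geometrically, and $k^d/N_k^2$ increases at least geometrically. The sum of their minima is therefore comparable to its largest term. Steps 3 and 4 give
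$$
\sum_k\rho_k^2\le\Theta+\sum_k\min\{k^{-2s},k^d/N_k^2\}\lesssim\mathcal R^2.
$$
This completes the proof. ∎

### A.5 Design and inference

**Proof of Corollary 1.** Put $\kappa=[T\min\{T,\log(en)\}]^{1/2}$. We have $\rho_1^2\ge1/n$. At the first $k>\kappa$, we have $N_k\le1$ and hence $\rho_k^2=k^{-2s}$. This proves the lower bound.

For the upper bound, let $K=\min\{\epsilon\kappa,n^{1/(2s)}\}$ for a small fixed $\epsilon>0$. The resolutions above $K$ contribute $O(K^{-2s})$. For $k\le K$, we have $N_k\gtrsim n^{1-\epsilon^2}$. Since $K^d\le n^{1/2}$, the second-order terms sum to $O(1/n)$.

The first-order terms with $k\le\sqrt T$ also sum to $O(1/n)$. The others sum to $O(T^{-\gamma}n^{\epsilon^2-1})$. This is $O(1/n)$ if $T^\gamma\ge n^{\epsilon^2}$. Otherwise, for small $\epsilon$,
$$
\kappa^{-2s}\ge T^{-2s}\ge n^{-2s\epsilon^2/\gamma}\ge n^{\epsilon^2-1},
$$
so it is $O(\kappa^{-2s})$. ∎

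**Proof of Corollary 2.** Every design satisfies
$$
\sum_kk^2N_k\le\sum_i\sum_kk^2e^{-k^2/T_i}\lesssim\sum_iT_i.
$$
Suppose $\mathcal R\le\varepsilon$. Take $K\in\mathbb D$ comparable to a sufficiently small multiple of $\varepsilon^{-1/s}$. By Theorem 1, the minimum defining $\rho_k^2$ is its second entry for all $k\le K$. Thus $N_K\gtrsim K^{d/2}/\varepsilon$ and $\sum_{k\le K}k^{-2\gamma}/N_k\lesssim\varepsilon^2$.

Put $\Sigma=\sum_{k\le K}k^{1-\gamma}$. Cauchy–Schwarz gives $\Sigma^2\lesssim\varepsilon^2\sum_kk^2N_k$. Therefore
$$
\sum_iT_i\gtrsim\varepsilon^{-1}K^{2+d/2}+\varepsilon^{-2}\Sigma^2.
$$

Conversely, take $K$ comparable to a large multiple of $\varepsilon^{-1/s}$. For each $k\le K$, recruit
$$
\left\lceil C\varepsilon^{-2}\Sigma k^{-1-\gamma}+C\varepsilon^{-1}K^{d/2}\right\rceil
$$
subjects with $k^2$ frames each. Every one of them contributes $1/e$ to $N_k$. For large $C$, Theorem 1 gives $\mathcal R\le\varepsilon$, and the total cost matches the lower bound. Evaluating $\Sigma$ gives the stated formula.

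With equal lengths, Corollary 1 requires $n\gtrsim\varepsilon^{-2}$ and $T\log(en)\gtrsim\varepsilon^{-2/s}$. Since $n/\log(en)$ is increasing, $nT\gtrsim\varepsilon^{-2-2/s}/\log(1/\varepsilon)$. Choosing $n\asymp\varepsilon^{-2}$ attains this order.

For the last claim, note that always $\mathcal R\gtrsim n^{-1/2}$ and $n\le\sum_iT_i$. The required designs therefore exist exactly when $\mathcal T(\varepsilon)=O(\varepsilon^{-2})$ along a sequence $\varepsilon\to0$. This holds exactly when $\gamma>1$ and $s\ge2+d/2$. ∎

**Proof of Theorem 2.** Choose $k_0\to\infty$ so slowly that $k_0^2=o(T_{\min})$ and $m_{k_0}=o(n)$. Use the estimator
$$
\hat\psi_{k_0}(\{1,\dots,n\},T_{\min})+\sum_{k>k_0,\ k\ \rm active}\hat D_k.
$$
By Proposition 1, (13) and (3), its error is $\mathbb P_n\varphi_{k_0,T_{\min}}+o(n^{-1/2})$ in $L_2$, uniformly over $\mathcal P$. The discarded subjects change this by $O(1/n)$.

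It remains to compare $\varphi_{k_0,T_{\min}}$ with $\phi$. Replacing its U-statistics by their conditional means changes it by $O(k_0/\sqrt{T_{\min}})$ in $L_2$. This follows from Lemma A2 and (5), because one of $y_{k_0}^*,z_{k_0}^*$ is bounded. Replacing $(y_{k_0},z_{k_0},g_{k_0})$ by $(y^0,z^0,g)$ changes it by $O(k_0^{-\gamma})$, as in Step 2 of Section A.2. Both influence functions are centered, so the expansion follows.

By the bounds for (12), the fitted scores at resolution $k_0$ converge in mean square to the bounded variable $\phi+\psi$. Their sample variance is therefore consistent for $\operatorname{Var}(\phi)$. The same holds for contrasts.

In case (i), choose $K\le n^{1/(2s)}\log n$ with $K^{2s}/n\to\infty$ and $K^2/T=o(\log n)$. Then $N_k\ge n^{1-o(1)}$ for $k\le K$, and $N_k\ge n/e$ for $k\le\sqrt T$. The left side of (3) is at most a constant times
$$
k_n^{-2\gamma}+n^{o(1)}(T^{-\gamma}+K^d/n)+nK^{-2s},
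$$
which tends to zero.

In case (ii), take $K=n^{1/(2s)}\log n$. At least $\lfloor nk^{-2/\theta}\rfloor$ subjects have $k^2$ or more frames. Since $s\theta>2$, we get $N_k\gtrsim nk^{-2/\theta}$ for $k\le K$ and large $n$. The left side of (3) is at most a constant times
$$
k_n^{2/\theta-2\gamma}+K^{d+4/\theta}/n+nK^{-2s},
$$
which also tends to zero.

For a general derived outcome, use $\hat Y_k=\hat Y$ at every resolution and omit the resolutions with $k^{-s}<\delta_n$. This omission adds a bias of $O(\delta_n)$. The choice of $t_k$ gives $t_k\ge T_{\min}$, so $\hat Y$ is conditionally independent of the motion frames used by $\mathbb U$. At the retained resolutions, $|v_k(y)-v(y)|\lesssim k^{-s}|y|_k$ and the first two bounds in (5) still hold. These are the only properties of the outcome used in Proposition 1. In the comparison with $\phi$, boundedness and consistency of $\hat Y$ replace the third bound in (5). ∎

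**Proof of Corollary 3.** For (i), keep every $(l+1)$th frame. The retained frames satisfy Assumption 1. Their effective sample size at resolution $k$ is at least $N_{\kappa k}$, for any fixed $\kappa\in\mathbb D$ with $\kappa\ge l+1$. This gives the upper bound. Independent frames form a submodel, which gives the lower bound.

For (ii), keep every $l$th frame and truncate the estimator to the bounded range of the target. By Berbee's (1979) coupling lemma, the retained frames agree with conditionally independent copies outside an event of probability at most
$$
C_0e^{-l/C_0}\sum_iT_i\lesssim1/n.
$$
This event adds $O(1/n)$ to the squared risk, which is absorbed because $\rho_1^2\ge1/n$. ∎
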